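# A COMPLEXITY DICHOTOMY FOR MONOTONE VARIATIONAL INEQUALITIES WITH SECOND-ORDER CONE COUPLED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We classify the coupled constraints for which monotone variational inequalities can be solved efficiently. A fixed $C^2$ second-order cone coupled constraint on a compact convex set, convex in its second argument, is imposed on each of $N$ blocks of variables. We assume a uniform Slater point, and that the set $X$ of self-feasible points of a block is connected and satisfies Robinson's condition. If $X$ is convex and every feasible direction of the coupled constraint is tangent to $X$, then an augmented Lagrange method converges for every monotone Lipschitz operator, and polynomially many operator evaluations suffice. In every other case the problem is PPAD-hard and requires $2^{\Omega(\sqrt N)}$ evaluations, even for strongly monotone operators, with condition number and accuracy independent of $N$. For symmetric constraints the criterion is the convexity of $X$ alone, and PPAD-hardness holds for affine operators.

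**Key words:** *coupled constraints, quasi-variational inequality, second-order cone, augmented Lagrange method, complexity dichotomy*

**Mathematics Subject Classification:** *47J20, 65K15, 68Q17, 90C33*

## 1 Introduction

This paper concerns the second-order cone coupled constrained variational inequality (SOCCCVI) problem with $N$ blocks: find $x=(x_1,\dots,x_N)\in\Omega=D^N$ such that

$$x_i\in C(x_i),\qquad \langle F_i(x),y-x_i\rangle\ge 0\quad\forall\, y\in C(x_i),\qquad i=1,\dots,N, \tag{1.1}$$

where

$$C(u)=\{y\in D\mid -g(u,y)\in\mathcal K\}.$$

Here $D\subset\Re^d$ is compact and convex with $0\in\operatorname{int}D$, and $g:\Re^d\times\Re^d\to\Re^m$. The cone $\mathcal K$ is a product of second-order cones $\{(t;v)\mid t\ge\|v\|\}$, with half-lines allowed. We call $(g,D,\mathcal K)$ the *coupling* and keep it fixed. The input consists of $N$ and a monotone operator $F=(F_1,\dots,F_N)$, which may link all the blocks.

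Problem (1.1) is a quasi-variational inequality, and it includes games with shared constraints. Antipin [1] constructed convergent methods for *symmetric* constraints, $g(x,y)=g(y,x)$, whose diagonal $h(x)=g(x,x)$ is convex. Wang, Wang, Sun, Sun and Yuan [20] carried his augmented Lagrange method over to second-order cones. Both analyses reduce the problem to an ordinary variational inequality over

$$X=\{x\in D\mid x\in C(x)\}=\{x\in D\mid -h(x)\in\mathcal K\}.$$

The same reduction underlies Rosen's jointly convex games [17]; see also [3, 7, 9]. Other convergence theories require the motion of $C(x)$ to be small relative to the conditioning of $F$ [14], impose nonsingularity conditions [8], or assume that nonmonotone subproblems can be solved [10].

On the negative side, general quasi-variational inequalities are PPAD-hard [11]. The closest result to ours is due to Bernasconi, Castiglioni, Celli and Farina [4], who proved PPAD-hardness for monotone operators by designing suitable linear constraints. This does not tell us whether a *given* coupling is hard, or how far the tractable classes of Antipin and Rosen can be enlarged.

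We answer both questions under the following assumptions, which are in force throughout. A map is called $\mathcal K$-convex if its inner product with every $p\in\mathcal K$ is convex.

**(A1)** $g$ is $C^2$, and $g(x,\cdot)$ is $\mathcal K$-convex for every $x\in D$.

**(A2)** $-g(x,0)\in\operatorname{int}\mathcal K$ for every $x\in D$.

**(A3)** $X$ is connected, and for every $x\in X$ there is $y\in D$ with $-h(x)-h'(x)(y-x)\in\operatorname{int}\mathcal K$.

Assumption (A3) follows from the other two when $g$ is symmetric or $h$ is $\mathcal K$-convex. Let $\mathcal T_X(x)$ be the tangent cone of $X$. We call the coupling *inward* if

$$C(x)\subseteq x+\mathcal T_X(x)\qquad\forall\, x\in X. \tag{1.2}$$

If the coupling is inward and $X$ is convex, the classical reduction applies and standard methods solve (1.1) (Theorem 4.1). Our main result, Theorem 5.1, is the converse. For **every other coupling** satisfying (A1)–(A3), the problem is PPAD-hard and needs $2^{\Omega(\sqrt N)}$ evaluations of $F$. This holds for strongly monotone operators, with a condition number and an accuracy that depend only on the coupling. Thus an efficient method for all monotone operators exists only when the reduction to a convex variational inequality is valid. The idea of classifying a problem by its fixed constraint type comes from Schaefer's dichotomy for satisfiability [19].

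The most delicate case is an inward coupling with a slightly nonconvex $X$. The normal cone of $C(x)$ may then be much larger than that of $X$, and it can absorb any residual that the curvature of $X$ produces. We handle this case by nesting two fixed point problems. An algorithm can avoid solving the inner problems only by solving the outer one.

Section 2 collects geometric facts and two known hard problems. Section 3 transforms (1.1) into a problem with planar blocks. Section 4 treats the tractable couplings and Section 5 proves the lower bounds. Three examples are classified in Section 6.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball and $\Pi_S$ for the projection onto $S$. For $x\in X$, let $\mathcal N_C(x)$ be the normal cone of $C(x)$ at $x$, and let $\mathcal N_X(x)$ be the polar of $\mathcal T_X(x)$. A point $x\in\Omega$ is an *$\varepsilon$-solution* of (1.1) if

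$$\max_i\|x_i-\Pi_{C(x_i)}(x_i-F_i(x))\|\le\varepsilon .$$

The class $\mathcal M(\mu,L)$ consists of the continuous operators that are $\mu$-strongly monotone on $\Re^{dN}$ and $L$-Lipschitz on $\Omega$. The value $\mu=0$ means monotone.

Let $\gamma_D$ be the gauge of $D$, and put

$$\varphi(x,y)=\max\Big\{\gamma_D(y)-1,\ \max_{p\in\mathcal K,\ \|p\|=1}\langle p,g(x,y)\rangle\Big\},\qquad \psi(x)=\varphi(x,x).$$

Since $\mathcal K$ is self-dual, $C(x)=\{\varphi(x,\cdot)\le0\}$ and $X=\{\psi\le 0\}$. On bounded convex sets, $\psi$ becomes convex after a multiple of $\|\cdot\|^2$ is added. We denote its subdifferential by $\partial\psi$.

**Lemma 2.1.** (i) *There is $r_0>0$ with $r_0\mathbb B\subseteq C(x)$ for all $x\in D$, so that*

$$\langle\nu,x\rangle\ge r_0\|\nu\|\qquad\forall\,x\in X,\ \nu\in\mathcal N_C(x). \tag{2.1}$$

*The condition $y\in\operatorname{int}C(x)$ is open in $D\times\Re^d$, the map $(x,v)\mapsto\Pi_{C(x)}(v)$ is continuous, and $\mathcal N_C$ has a closed graph.*

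(ii) *The set $\operatorname{int}X=\{\psi<0\}=\{x\in D\mid x\in\operatorname{int}C(x)\}$ is connected and dense in $X$.*

(iii) *If $x\in\partial X$, then $0\notin\partial\psi(x)$, $\mathcal T_X(x)=\{v\mid\psi'(x;v)\le0\}$ and $\mathcal N_X(x)=\Re_+\partial\psi(x)$. There is a constant $a_0$ such that*

$$\langle\nu,y-x\rangle\le a_0\|\nu\|\,\|y-x\|^2\qquad\forall\,x,y\in X,\ \nu\in\mathcal N_X(x). \tag{2.2}$$

*Proof.* The function $\varphi$ is continuous and convex in $y$, and $\varphi(x,0)<0$ on $D$. Hence $\operatorname{int}C(x)=\{\varphi(x,\cdot)<0\}$, and $C$ is continuous in the Hausdorff metric. This gives (i).

Let $\psi(x)=0$. The point $y$ in (A3) may be taken in $\operatorname{int}D$, and then $\psi'(x;y-x)<0$. By upper semicontinuity of $\partial\psi$, the function $\psi$ decreases at a uniform rate in the direction $y-x$ near $x$. So $X$ is locally the epigraph of a Lipschitz function whose graph is $\{\psi=0\}$. Since $X$ is connected, (ii) follows.

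The cone formulas in (iii) are the standard ones for a regular function at a noncritical point [5, Section 2.4]. For $x\in\partial X$, $\xi\in\partial\psi(x)$ and $y\in X$, we have $0\ge\psi(y)\ge\langle\xi,y-x\rangle-a\|y-x\|^2$ with a fixed $a$. By compactness, $\|\xi\|$ is bounded away from zero, which gives (2.2). □

By (i) and Brouwer's theorem, (1.1) has a solution for every continuous $F$. By (iii), the cone $\mathcal T_X(x)$ is closed and convex, so (1.2) is equivalent to

$$\mathcal N_X(x)\subseteq\mathcal N_C(x)\qquad\forall\,x\in X. \tag{2.3}$$

**Property 2.2.** *If $h$ is $\mathcal K$-convex or $g$ is symmetric, then (A3) follows from (A1) and (A2). If $g$ is symmetric, then $\mathcal N_C=\mathcal N_X$, so the coupling is inward.*

*Proof.* If $h$ is $\mathcal K$-convex, then $X$ is convex and we take $y=0$.

Let $g$ be symmetric and $x\in X$. Then $h'(x)=2g_y'(x,x)$, as observed in [1], so $y=x/2$ works. For $t\in[0,1]$ we have $tx\in C(x)$, hence $x\in C(tx)$, hence $tx\in C(tx)$. Thus $X$ is connected. The identity for $h'$ also shows that $\psi'(x;v)\le0$ and $\varphi_y'(x,x;v)\le0$ are equivalent on $\partial X$. So $X$ and $C(x)$ have the same tangent cone at $x$. □

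We call $x\in\partial X$ *visible with normal $\nu$* if $[0,x)\subset\operatorname{int}X$, $\mathcal N_X(x)=\Re_+\nu$ and $\langle\nu,x\rangle=1$.

**Lemma 2.3.** *The coupling is inward if and only if $\nu\in\mathcal N_C(x)$ whenever $x$ is visible with normal $\nu$. In that case the gauge $\gamma$ of $X$ is Lipschitz, $X=\{\gamma\le1\}$ and $\partial X=\{\gamma=1\}$.*

*Proof.* Necessity follows from (2.3). For sufficiency, consider the open set $V=\{z\mid[0,z]\subset\operatorname{int}X\}$, which contains $0$. Given $z\in V$, choose $0<t_0<r_0$ with $[0,z]+t_0\mathbb B\subset\operatorname{int}X$, and put

$$E_t=\operatorname{conv}\big(t\mathbb B\cup(z+t_0\mathbb B)\big),\qquad t\ge t_0 .$$

Suppose that $E_t$ first meets $\partial X$ at some $t<r_0$, in a point $x$. Then $E_t\subseteq X$. The convex set $E_t$ is a union of balls, so it has a unique outer unit normal $\nu$ at $x$, and $\mathcal N_X(x)=\Re_+\nu$. Since $x\notin z+t_0\mathbb B$, we have $\langle\nu,x\rangle=t$. Thus $x$ is visible with normal $\nu/t$, and (2.1) gives $t\ge r_0$, a contradiction.

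It follows that $\operatorname{conv}(r_0\mathbb B\cup\{z\})\subseteq X$ for all $z$ in the closure of $V$. Hence $V$ is relatively closed in $\operatorname{int}X$. By Lemma 2.1(ii), $V=\operatorname{int}X$ and the inclusion holds for all $z\in X$. Consequently $\gamma(x+v)\le\gamma(x)+\|v\|/r_0$, and the assertions about $\gamma$ follow.

Each point of $\partial X$ at which $\gamma$ is differentiable is visible with normal $\nabla\gamma$. The gradient of $\gamma$ is constant on rays, and $\mathcal N_C$ has convex values and a closed graph. So the Clarke gradient of $\gamma$ at any $x\in\partial X$ lies in $\mathcal N_C(x)$ [5, Theorem 2.5.1]. For $y\in C(x)$ this gives $\gamma(x+t(y-x))\le1+o(t)$ as $t\downarrow0$, which proves (1.2). □

**Lemma 2.4.** *Let the coupling be inward and $X$ nonconvex. There are $\bar x\in\partial X$, a vector $\tau$ linearly independent of $\bar x$, and $c>0$ with the following property. If $u=(1-r)\bar x+s\tau\in\partial X$ and $r\le1$, then, uniformly as $s\to0$,*

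$$r=-\tfrac c2s^2+o(s^2),\qquad \langle\nu,\tau\rangle=(-cs+o(s))\langle\nu,\bar x\rangle\quad\forall\,\nu\in\mathcal N_X(u). \tag{2.4}$$

*Proof.* Take a segment $x_t=x_0+tb$, $0\le t\le 1$, whose endpoints lie in $X$ and which is not contained in $X$. Its line misses the origin, because $X$ is star-shaped. The function $\chi(t)=\gamma(x_t)$ is positive, Lipschitz and not convex.

Put $u_t=x_t/\chi(t)$, and let $\nu\in\mathcal N_X(u_t)$ satisfy $\langle\nu,u_t\rangle=1$. By (2.1) and (2.3), every nonzero normal can be scaled in this way, and $\|\nu\|\le1/r_0$. Applying (2.2) to $u_t,u_{t'}$ and multiplying by $\chi(t')$, we get

$$\chi(t')\ge\chi(t)+\langle\nu,b\rangle(t'-t)-a(t'-t)^2$$

with a constant $a$. So $\chi(t)+at^2$ is convex, and $\langle\nu,b\rangle$ lies between the one-sided derivatives $\chi'_\pm(t)$.

By Lebesgue's theorem on monotone functions, $\chi_+'$ is differentiable almost everywhere, and its increments are at least the integrals of its derivative. Since $\chi$ is not convex, that derivative is negative at some interior point. After shifting $t$ and scaling the segment, we may assume that this point is $t=0$ and that $\chi(0)=1$. Denote the derivative by $-c$. Then

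$$\chi(t)=1+\chi'(0)t-\tfrac c2t^2+o(t^2),\qquad\langle\nu,b\rangle=\chi'(0)-ct+o(t).$$

Let $\bar x=x_0$ and $\tau=b-\chi'(0)\bar x$. The point $u_t$ has the coordinates

$$s=\frac t{\chi(t)},\qquad r=\frac{\chi(t)-1-\chi'(0)t}{\chi(t)}.$$

Also $\langle\nu,\bar x\rangle=\chi(t)-t\langle\nu,b\rangle=1+O(t^2)$, and so $\langle\nu,\tau\rangle=-ct+o(t)$. This proves (2.4) for $u_t$.

Finally, let $u$ be as in the statement. Since $\gamma(u)=1$ and $\gamma$ is Lipschitz, $r=O(s)$. Hence $u=u_t$ for some small $t$. □

We now recall two hard problems.

**Lemma 2.5** ([18, Theorem 3.2 and Corollary 4.4 of the full version]; see also [2, Section 5]). *There are constants $L_0\ge1$ and $\eta_0\in(0,1)$ for which the following problem is hard: given an $L_0$-Lipschitz map $f:[-1,1]^n\to[-1,1]^n$, find $a$ with $\|f(a)-a\|\le\eta_0\sqrt n$. It is PPAD-hard when $f$ is given by a circuit. When $f$ is given by an oracle, every bounded-error randomized algorithm needs $2^{\Omega(n)}$ queries.*

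We take $L_0,\eta_0$ rational, and we extend $f$ to $\Re^n$ by composing it with the projection onto the cube. To solve this problem it suffices to find $a\in\Re^n$ with

$$\tfrac1n\|f(a)-a\|_1\le\eta_1:=\eta_0^2/2 \tag{2.5}$$

and to project it onto the cube.

For real $\sigma,t$, define

$$\operatorname{res}(\sigma,t)=|\sigma-\Pi_{[-1,1]}(\sigma-t)|=|\operatorname{median}(\sigma-1,t,\sigma+1)|.$$

This function is 1-Lipschitz in the maximum norm. The *box problem* with constants $L_G\ge1$ and $\eta\in(0,1]$ is the following. Given an $L_G$-Lipschitz map $G:\Re^n\to\Re^n$ with $|G_i(\sigma)|\le L_G(1+\|\sigma\|_\infty)$, find $\sigma$ such that

$$\operatorname{res}(\sigma_i,G_i(\sigma))\le\eta,\qquad i=1,\dots,n. \tag{2.6}$$

**Lemma 2.6.** *For suitable rational constants $L_G,\eta$, the box problem needs $2^{\Omega(n)}$ randomized queries, and it is PPAD-hard for rational affine $G$.*

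*Proof.* For the first claim, take $G(\sigma)=\sigma-f(\sigma)$ and $\eta\le\eta_1$.

For the second claim we use Pure-Circuit [6, Corollary 2.3]. One must assign $0$, $1$ or $\bot$ to nodes, each of which is the output of exactly one gate, according to these rules:

- A NOT gate negates an input in $\{0,1\}$.
- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has two outputs, at least one of which lies in $\{0,1\}$. Both equal the input if the input lies in $\{0,1\}$.

This problem is PPAD-hard even when all in-degrees and out-degrees are at most two.

For an output $i$ with inputs $j,k$, put $G_i=\sigma_j$ for NOT and $G_i=\sigma_j+\sigma_k+1$ for NOR. For the two outputs of PURIFY, use $\pm\frac12-\sigma_j$. The matrix of $G$ has norm at most $2$. Read $\sigma_i\ge\frac45$ as $1$, read $\sigma_i\le-\frac45$ as $0$, and read the other values as $\bot$.

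If (2.6) holds with $\eta\le\frac15$, then $|\sigma_i|\le\frac65$. Moreover, $G_i>\frac15$ forces the value $0$, and $G_i<-\frac15$ forces the value $1$. The three gate rules follow. □

## 3 Transformations of the SOCCCVI Problem

A monotone operator can confine a block to a thin planar strip. In this section we make this precise and choose two useful strips.

**Definition 3.1.** A *chart* is a map

$$u(\sigma,\rho)=(1-\delta'\rho)\bar x+\delta\sigma\tau,$$

where $\bar x,\tau$ are linearly independent, $\delta,\delta'>0$ and $\delta\|\tau\|\le r_0$. A quadruple $(\sigma,\rho,\alpha,\lambda)$ is a *state* of the chart if $|\sigma|\le1$, $u=u(\sigma,\rho)\in X$, and

$$\alpha(\sigma'-\sigma)+\lambda(\rho'-\rho)\ge0\quad\text{whenever } |\sigma'|\le1,\ u(\sigma',\rho')\in C(u). \tag{3.1}$$

The pair $(\sigma,1/\delta')$ is admissible in (3.1). Together with Lemma 2.1(ii), this shows that every state satisfies

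$$\lambda(1-\delta'\rho)\ge0,\qquad\text{and}\qquad\lambda=0\ \text{ if } u\in\operatorname{int}X. \tag{3.2}$$

The pair $(0,1/\delta')$ is strictly admissible. Hence the sum rule for normal cones provides $\nu\in\mathcal N_C(u)$ with

$$\lambda=\delta'\langle\nu,\bar x\rangle,\qquad\operatorname{res}(\sigma,\alpha+\delta\langle\nu,\tau\rangle)=0. \tag{3.3}$$

A *planar operator* with $k$ cells is a map $\Phi:(\sigma_i,\rho_i)_{i\le k}\mapsto(\alpha_i,\lambda_i)_{i\le k}$ on $\Re^{2k}$. A point is an *$\varepsilon'$-equilibrium* of $\Phi$ if each quadruple $(\sigma_i,\rho_i,\alpha_i,\lambda_i)$ is within $\varepsilon'$ of a state in the maximum norm.

A family of planar operators, with $k$ varying, is *uniform* if two conditions hold. Its members have a common positive modulus of strong monotonicity. For each $R_0$, they have a common Lipschitz constant and a common bound on their components on $[-R_0,R_0]^{2k}$.

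**Lemma 3.2.** *Fix a chart, a uniform family and $\varepsilon'>0$. There are an integer $\ell$, constants $\mu,L,\varepsilon>0$, rational affine functions $\tilde\sigma,\tilde\rho$ on $\Re^{d(\ell+1)}$ and a rational matrix $Q$ with the following property. For each $\Phi$ in the family, define an operator on $N=k(\ell+1)$ blocks, grouped as $z=(z_1,\dots,z_k)$, by*

$$F(z)_i=\alpha_i\nabla\tilde\sigma+\lambda_i\nabla\tilde\rho+Qz_i,\qquad(\alpha_i,\lambda_i)_i=\Phi\big((\tilde\sigma(z_j),\tilde\rho(z_j))_j\big). \tag{3.4}$$

*Then $F\in\mathcal M(\mu,L)$, and $(\tilde\sigma(z_i),\tilde\rho(z_i))_i$ is an $\varepsilon'$-equilibrium of $\Phi$ whenever $z$ is an $\varepsilon$-solution of (1.1).*

*Proof.* We first build the constraint $|\sigma|\le1$ from the coupling. Let $e$ be a point of $\partial X$ nearest to the origin. Then $\|e\|\mathbb B\subseteq X$ and $\mathcal N_X(e)=\Re_+e$, so $\psi'(e;e)>0$. Hence there is $q>1$ with $te\notin X$ for $1<t\le q$. Choose $J$ with $q^Je\notin D$, and let $e_1,\dots,e_\ell$ be the vectors $\pm q^{-j}e$, $0\le j<J$. The points $\sigma e_1,\dots,\sigma e_\ell$ all lie in $X$ exactly when $|\sigma|\le1$. They lie in $\operatorname{int}X$ when $|\sigma|<1$.

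The set

$$E=\{(u(\sigma,\rho),\sigma e_1,\dots,\sigma e_\ell)\mid\sigma,\rho\in\Re\}$$

is a two-dimensional linear subspace. For $z\in\Re^{d(\ell+1)}$, let $\sigma(z),\rho(z)$ be the coordinates of $\Pi_E(z)$, and put $P=I-\Pi_E$. Choose $R_0$ larger than $1+|\sigma|+|\rho|$ on $D^{\ell+1}$. Let $R$ be the common bound on the components of the family for this $R_0$. Consider (1.1) on $\ell+1$ blocks with the operator

$$\alpha\nabla\sigma+\lambda\nabla\rho+\Gamma Pz,\qquad|\alpha|,|\lambda|\le R. \tag{3.5}$$

We claim that, for large $\Gamma$, every solution $z$ gives a quadruple $(\sigma(z),\rho(z),\alpha,\lambda)$ at distance less than $\varepsilon'/2$ from the set of states. Otherwise there are counterexamples $(z^j,\alpha^j,\lambda^j)\to(z,\alpha,\lambda)$ with $\Gamma_j\to\infty$. Testing (1.1) with $0$ shows that $\Gamma_j\|Pz^j\|^2$ is bounded. So $z\in E\cap X^{\ell+1}$, and $|\sigma(z)|\le1$.

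Let $y\in E$ be an admissible test vector at $z$. For $0<t<1$, Lemma 2.1(i) shows that $ty$ is admissible at $z^j$ for large $j$. Therefore

$$\langle\alpha^j\nabla\sigma+\lambda^j\nabla\rho,\ ty-z^j\rangle\ge\Gamma_j\|Pz^j\|^2\ge0 .$$

Letting $j\to\infty$ and $t\to1$ gives the inequality in (3.1) for the coordinates of $y$. The last $\ell$ blocks admit every $\sigma'\in[-1,1]$ near $\sigma(z)$: either they are interior, or $|\sigma(z)|=1$ and they move towards the origin. So (3.1) holds locally, and then globally by convexity. The limit is therefore a state, a contradiction.

Fix such a $\Gamma$. The residual is continuous, so by compactness the claim remains true for $2\varepsilon$-solutions, for some $\varepsilon>0$. The quadratic form

$$\mu'\big(\langle\nabla\sigma,v\rangle^2+\langle\nabla\rho,v\rangle^2\big)+\langle\Gamma Pv,v\rangle$$

is positive definite, where $\mu'$ is the modulus of the family. Replace $\sigma,\rho,\Gamma P$ by rational approximations $\tilde\sigma,\tilde\rho,Q$. Take them so close that this form stays positive definite and that, on $D^{\ell+1}$, the coordinates change by at most $\min\{1,\varepsilon'/2\}$ and (3.5) changes by at most $\varepsilon$.

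The perturbed form bounds $\langle F(z)-F(z'),z-z'\rangle$ from below, cell by cell, which gives $\mu$. Uniformity gives $L$. The last assertion follows from the claim and the nonexpansiveness of projections. □

**Lemma 3.3.** *Suppose that the coupling is not inward. There is $\omega>0$ such that, for every $\zeta\in(0,1)$, some chart has only states with the following properties.*

(i) *$\lambda\ge0$ if $\rho\le1/\zeta$, and $\lambda\le0$ if $\rho\ge1$.*

(ii) *If $|\rho|\le1/\zeta$, then $\rho>-1$ and*

$$\sigma<1\ \Rightarrow\ \lambda\le\zeta\alpha/\omega,\qquad\sigma>-1\ \Rightarrow\ \lambda\ge\zeta\omega\alpha .$$

*Proof.* Lemma 2.3 gives a point $\bar x$, visible with normal $\nu$, and $y\in C(\bar x)$ with $\langle\nu,y\rangle>1$. Put $\tau=y/\langle\nu,y\rangle-\bar x$. Then $\langle\nu,\tau\rangle=0$ and $\bar x+\tau\in\operatorname{int}C(\bar x)$. In particular $\tau\ne0$, so $\tau$ is independent of $\bar x$. Since also $0\in\operatorname{int}C(\bar x)$, there is $\omega>0$ such that

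$$u+\tau+\omega\bar x\in C(u),\qquad u-\omega\tau-\bar x\in C(u) \tag{3.6}$$

for all $u\in X$ near $\bar x$.

Take $\delta'=\zeta\delta$ with $\delta<1$ small, and write $s=\delta\sigma$, $r=\delta'\rho$. We have $\partial\psi(\bar x)=[k_1,k_2]\nu$ with $k_1>0$, so

$$\psi((1-r)\bar x+s\tau)=\max\{-k_1r,-k_2r\}+o(|r|+|s|).$$

Hence there is $r_1>0$, depending on $\zeta$, such that $\psi$ and $r$ have opposite signs when $0<|r|\le r_1$ and $|s|\le|r|/\zeta$. The segment $\{(1-r)\bar x\mid r_1\le r\le1\}$ is a compact subset of $\operatorname{int}X$. Thus, for small $\delta$ and $|\sigma|\le1$,

$$u(\sigma,\rho)\in\operatorname{int}X\ \text{ if }1\le\rho\le1/\delta',\qquad u(\sigma,\rho)\notin X\ \text{ if }-1/\zeta\le\rho\le-1 .$$

With (3.2), this proves (i) and the bound $\rho>-1$.

If $|\rho|\le1/\zeta$, then $u=\bar x+O(\delta)$, so (3.6) applies. In the coordinates $(\sigma,\rho)$, its two directions are positive multiples of $(\zeta,-\omega)$ and $(-\zeta\omega,1)$. A short step in the first is admissible in (3.1) if $\sigma<1$. A short step in the second is admissible if $\sigma>-1$. This proves (ii). □

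**Lemma 3.4.** *Suppose that the coupling is inward and $X$ is nonconvex. Put $w(\sigma,\rho)=\rho+\sigma^2/2$. For every $\zeta>0$ there are a chart and $H\ge1$ such that every state satisfies $w\ge-\zeta$, and every state with $\lambda>0$ satisfies*

$$|w|\le\zeta,\qquad\operatorname{res}(\sigma,\alpha)\le H\lambda. \tag{3.7}$$

*If $g$ is symmetric, then every state with $\lambda>0$ also satisfies*

$$\operatorname{res}(\sigma,\alpha-\lambda\sigma)\le\zeta\lambda. \tag{3.8}$$

*Proof.* Take $\bar x,\tau,c$ from Lemma 2.4, and let $\delta'=c\delta^2$ with $\delta$ small. By (2.4), every point $u(\sigma,\rho)\in\partial X$ with $|\sigma|\le1$ and $\delta'\rho\le1$ has $|w|\le\zeta$. So, for fixed $\sigma$, the half-line $w<-\zeta$ misses $\partial X$. It therefore misses the bounded set $X$.

If $\lambda>0$, then (3.2) gives $u\in\partial X$ and $\delta'\rho\le1$. So $|w|\le\zeta$, and $\|u-\bar x\|\le r_0/2$ for small $\delta$. By (2.1), the vector $\nu$ in (3.3) satisfies $\langle\nu,\bar x\rangle\ge r_0\|\nu\|/2$. Hence

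$$|\delta\langle\nu,\tau\rangle|\le\frac{2\|\tau\|}{r_0c\delta}\,\lambda,$$

and (3.7) follows from (3.3).

If $g$ is symmetric, then $\nu\in\mathcal N_X(u)$ by Property 2.2. Now (2.4) gives $\delta\langle\nu,\tau\rangle=(-\sigma+o(1))\lambda$ as $\delta\to0$, which proves (3.8). □

## 4 The Augmented Lagrange Method

Let the coupling be inward and $X$ convex. Put $(\hat h,\hat{\mathcal K})=(h,\mathcal K)$ if $h$ is $\mathcal K$-convex, and $(\hat h,\hat{\mathcal K})=(\gamma-1,\Re_+)$ otherwise. In both cases $X=\{x\in D\mid-\hat h(x)\in\hat{\mathcal K}\}$ is a convex description with the Slater point $0$. For $\beta>0$, consider

$$\begin{aligned}
x^{k+1}&\in\arg\min_{y\in\Omega}\Big\{\tfrac12\|y-x^k\|^2+\beta\langle F(x^{k+1}),y\rangle+\tfrac12\sum_i\|\Pi_{\hat{\mathcal K}}(p_i^k+\beta\hat h(y_i))\|^2\Big\},\\
p_i^{k+1}&=\Pi_{\hat{\mathcal K}}(p_i^k+\beta\hat h(x_i^{k+1})).
\end{aligned} \tag{4.1}$$

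This is Rockafellar's proximal method of multipliers [16], written in the implicit form used in [1, 20]. The next theorem combines classical arguments and is the easy half of the dichotomy.

**Theorem 4.1.** *Assume (A1)–(A3). Let the coupling be inward, let $X$ be convex, and let $F\in\mathcal M(0,L)$ with $L>0$.*

(i) *The sequence $\{x^k\}$ in (4.1) converges to a solution of (1.1).*

(ii) *An $\varepsilon$-solution can be found with $O(1+L^2N/\varepsilon^2)$ evaluations of $F$ and projections onto $X^N$.*

*Proof.* By (2.3), every solution of the variational inequality for $F$ over $X^N$ solves (1.1). Such a solution $x^*$ exists, and it has a multiplier by Slater's condition. The scheme (4.1) is the proximal point method for the associated maximal monotone Karush–Kuhn–Tucker operator. It therefore converges to a zero of that operator [15], which proves (i).

For (ii), start the extragradient method [12] at $x^0=0$:

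$$y^k=\Pi_{X^N}\big(x^k-\tfrac1{2L}F(x^k)\big),\qquad x^{k+1}=\Pi_{X^N}\big(x^k-\tfrac1{2L}F(y^k)\big).$$

Its basic inequality gives $\frac34\sum_k\|x^k-y^k\|^2\le\|x^*\|^2=O(N)$. The $i$-th block of $2L(x^k-y^k)-F(x^k)$ lies in $\mathcal N_X(y_i^k)\subseteq\mathcal N_C(y_i^k)$. This vector differs from $-F(y^k)$ by at most $3L\|x^k-y^k\|$. So $y^k$ is a $3L\|x^k-y^k\|$-solution, and (ii) follows. □

## 5 Lower Bounds for All Other Couplings

**Theorem 5.1.** *Assume (A1)–(A3), and suppose that the coupling is not inward or that $X$ is not convex. There are $\mu,L,\varepsilon>0$, depending only on the coupling, such that the following hold for the problem of finding an $\varepsilon$-solution of (1.1) with $F\in\mathcal M(\mu,L)$.*

(i) *The problem is PPAD-hard when $F$ is given by a circuit. When $F$ is given by an oracle, every bounded-error randomized algorithm needs $2^{\Omega(\sqrt N)}$ evaluations of $F$.*

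(ii) *If the coupling is not inward, or if $g$ is symmetric, then the problem is PPAD-hard already for rational affine $F$, and the oracle bound for $\mathcal M(\mu,L)$ improves to $2^{\Omega(N)}$.*

*Proof.* By Lemma 3.2, it suffices to construct a chart, an accuracy $\varepsilon'$ and a uniform family of planar operators whose $\varepsilon'$-equilibria solve a hard problem. All parameters below are independent of $n$, and the coefficients of the planar operators can be taken rational. Intermediate values of $N$ are reached by adding blocks with $F_i(x)=x_i$.

**Case 1: the coupling is not inward.** Let $G$ be an instance of the box problem. Put $\kappa=\varepsilon'=\eta/4$ and $M=L_G^2/\kappa$, and define

$$\alpha_i=M(\sigma_i+2),\qquad\lambda_i=\kappa\rho_i-G_i(\sigma_1,\dots,\sigma_n). \tag{5.1}$$

Since $L_Gst\le\frac12(Ms^2+\kappa t^2)$, these operators are $\kappa/2$-strongly monotone, and they form a uniform family. Take the chart of Lemma 3.3, with $\zeta$ so small that $\kappa/\zeta\ge4L_G$ and $4M\zeta/\omega\le\kappa$.

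Consider cell $i$ of an $\varepsilon'$-equilibrium and a state $(\sigma,\rho,\alpha,\lambda)$ within $\varepsilon'$ of it. Put $t=\kappa\rho-\lambda$. Since $|\sigma_j|\le1+\varepsilon'$ for all $j$, we have

$$0<\alpha\le4M,\qquad|t-G_i|\le2\varepsilon',\qquad|t|\le4L_G .$$

If $|\rho|>1/\zeta$, then $\lambda=\kappa\rho-t$ is nonzero and has the sign of $\rho$, contrary to Lemma 3.3(i). So Lemma 3.3(ii) applies.

If $\sigma>-1$, then $\lambda>0$, hence $\rho<1$ and $t<\kappa$. If $\sigma<1$, then $t\ge-\kappa-4M\zeta/\omega\ge-2\kappa$. Thus $\operatorname{res}(\sigma,t)\le2\kappa$, and $\operatorname{res}(\sigma_i,G_i)\le2\kappa+2\varepsilon'=\eta$.

**Case 2: $g$ is symmetric and $X$ is nonconvex.** Put $\zeta=\varepsilon'=\eta/(9L_G)$, take the chart of Lemma 3.4, and define

$$\alpha_i=2L_G\sigma_i+G_i(\sigma_1,\dots,\sigma_n),\qquad\lambda_i=2L_G+\zeta(\rho_i+1). \tag{5.2}$$

These operators are $\zeta$-strongly monotone and form a uniform family.

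Let $(\sigma,\rho,\alpha,\lambda)$ be a state within $\varepsilon'$ of cell $i$ of an $\varepsilon'$-equilibrium. Since $\rho\ge-\frac12-\zeta$, we have $\rho_i+1>0$ and $\lambda>0$. Then (3.7) gives $\rho\le\zeta$. It follows that

$$|\lambda-2L_G|\le3\zeta,\qquad|\alpha-\lambda\sigma-G_i|\le(4+2L_G)\zeta .$$

Now (3.8) yields $\operatorname{res}(\sigma_i,G_i)\le9L_G\zeta=\eta$.

In Cases 1 and 2 we have $N=O(n)$. One evaluation of $F$ costs one evaluation of $G$, and $F$ is affine when $G$ is affine. Lemma 2.6 therefore proves (ii), and also (i) in these cases.

**Case 3: the coupling is inward and $X$ is nonconvex.** Now only (3.7) is available, and it says nothing about $\alpha$ unless the load $\lambda$ is small. Yet a large load is needed, because it is the load on a curved boundary that makes the operator monotone.

We therefore divide a fixed point problem into two halves, using the imitation device of [13], and let the halves share a fixed total load. Loading either half suffices for monotonicity, while an unloaded half must satisfy its equations. We take $n$ copies of this system, and a second fixed point problem decides how each copy shares its load.

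*Step 1: the operator.* Let $f$ be as in Lemma 2.5, and put

$$\Lambda=(L_0+1)^2,\qquad L_1=3\Lambda/\eta_1^2,\qquad\kappa=1/(\Lambda L_1^2).$$

For each $j=1,\dots,n$, take two sets $A_j,B_j$ of $n$ cells each. Let $a^j,b^j\in\Re^n$ be their $\sigma$-coordinates. Define

$$p_j=\tfrac1n\|a^j-f(b^j)\|_1,\qquad q_j=\tfrac1n\|b^j-a^j\|_1,$$

$$v_j=\Pi_{[-1,1]}\Big(\frac{2(p_j-q_j)}{\eta_1}\Big),\qquad\xi=\frac{f(v)-v}{\eta_1},$$

$$W_j=\frac1n\Big(\sum_{A_j}w-\sum_{B_j}w\Big),\qquad\theta_j=\Pi_{[0,1]}\Big(\frac12+\frac{W_j}\kappa+\xi_j\Big),$$

where $w=\rho+\sigma^2/2$ is evaluated in each cell.

Take the chart and the constant $H$ of Lemma 3.4 for $\zeta=\min\{\kappa/8,1/4\}$. Put $\beta=\eta_1/(20H)$ and $\varepsilon'=\min\{\zeta/3,\beta/10\}$. In the $i$-th cells of $A_j$ and of $B_j$, respectively, set

$$\begin{aligned}
\alpha&=a_i^j-f_i(b^j)+\Lambda\theta_ja_i^j,&\lambda&=\Lambda\theta_j+\beta(\rho+1),\\
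\alpha&=b_i^j-a_i^j+\Lambda(1-\theta_j)b_i^j,&\lambda&=\Lambda(1-\theta_j)+\beta(\rho+1).
\end{aligned} \tag{5.3}$$

Here $\rho$ is the coordinate of the cell itself.

*Step 2: the family is uniform.* Let $\Delta$ denote the difference between values at two points. Put

$$S_j=\|\Delta a^j\|^2+\|\Delta b^j\|^2 .$$

The definitions give $\sqrt n\,|\Delta v_j|\le\frac2{\eta_1}\big(2\|\Delta a^j\|+(L_0+1)\|\Delta b^j\|\big)$ and $\|\Delta\xi\|\le\frac{L_0+1}{\eta_1}\|\Delta v\|$. Hence

$$n\|\Delta\xi\|^2\le L_1^2\sum_jS_j. \tag{5.4}$$

Let a scalar $\theta$ have the mean value $\bar\theta$ at the two points. In a single cell we have the identity

$$\Delta(\theta\sigma)\Delta\sigma+\Delta\theta\,\Delta\rho=\Delta\theta\,\Delta w+\bar\theta(\Delta\sigma)^2 .$$

Consider the monotonicity product $\sum(\Delta\alpha\,\Delta\sigma+\Delta\lambda\,\Delta\rho)$ and set aside its terms $\beta(\Delta\rho)^2$. By the identity, the cells of $A_j\cup B_j$ contribute at least

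$$S_j-(L_0+1)\|\Delta a^j\|\|\Delta b^j\|+\Lambda\bar\theta_j\|\Delta a^j\|^2+\Lambda(1-\bar\theta_j)\|\Delta b^j\|^2+n\Lambda\,\Delta\theta_j\Delta W_j. \tag{5.5}$$

One of $\bar\theta_j$ and $1-\bar\theta_j$ is at least $\frac12$. Since $(L_0+1)st\le\frac12s^2+\frac\Lambda2t^2$, the first four terms of (5.5) add up to at least $S_j/2$.

For the last term, firm nonexpansiveness of $\Pi_{[0,1]}$ gives $\Delta\theta_j(\Delta W_j/\kappa+\Delta\xi_j)\ge(\Delta\theta_j)^2$. Thus

$$\Delta\theta_j\Delta W_j\ge-\tfrac\kappa4(\Delta\xi_j)^2 .$$

By (5.4) and the choice of $\kappa$, the sum of (5.5) over $j$ is at least $\frac14\sum_jS_j$. Restoring the terms $\beta(\Delta\rho)^2$, we see that (5.3) is $\min\{\frac14,\beta\}$-strongly monotone on the whole space.

On a cube $[-R_0,R_0]^{4n^2}$, the components of (5.3) are bounded independently of $n$. There, the Cauchy–Schwarz inequality bounds $n\sum_j(\Delta W_j)^2$ by a constant times the squared distance between the two points. By (5.4), the same is true of $n\sum_j(\Delta\theta_j)^2$. So the Lipschitz constant is also independent of $n$.

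*Step 3: the equilibria.* Consider an $\varepsilon'$-equilibrium. Every cell has $\rho+1\ge\frac12-\zeta-\varepsilon'\ge\frac16$, so $\lambda\ge\beta/6>\varepsilon'$. The nearby state therefore has a positive load, and (3.7) applies to it. Hence every cell satisfies $|w|\le\zeta+3\varepsilon'\le2\zeta$ and $\rho+1\le2$. In particular $|W_j|\le\kappa/2$, and so

$$\xi_j>1\ \Rightarrow\ \theta_j=1,\qquad\xi_j<-1\ \Rightarrow\ \theta_j=0. \tag{5.6}$$

If $\theta_j=0$, the cells of $A_j$ have $\lambda\le2\beta$. Then (3.7) gives

$$|a_i^j-f_i(b^j)|=\operatorname{res}\big(a_i^j,a_i^j-f_i(b^j)\big)\le H(2\beta+\varepsilon')+\varepsilon'\le4H\beta .$$

If $\theta_j=1$, the same argument for $B_j$ gives $|b_i^j-\Pi_{[-1,1]}(a_i^j)|\le4H\beta$. Since $|a_i^j|\le1+\varepsilon'$, this implies $|b_i^j-a_i^j|\le5H\beta$. Therefore

$$\theta_j=0\ \Rightarrow\ p_j\le\eta_1/4,\qquad\theta_j=1\ \Rightarrow\ q_j\le\eta_1/4. \tag{5.7}$$

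We claim that one of $b^1,\dots,b^n,v$ satisfies (2.5). Suppose that no $b^j$ does. Then $p_j+q_j>\eta_1$ for every $j$.

If $\xi_j>1$, then (5.6) and (5.7) give $p_j-q_j>\eta_1/2$, so $v_j=1$. But then $\xi_j=(f_j(v)-1)/\eta_1\le0$, a contradiction. In the same way, $\xi_j<-1$ would give $v_j=-1$ and $\xi_j\ge0$. Hence $\|f(v)-v\|_\infty\le\eta_1$, and the claim follows.

Here $N=2n^2(\ell+1)$. One evaluation of $F$ takes $n+1$ evaluations of $f$ and $O(n^2)$ additions, multiplications, maxima and minima. The $n+1$ candidates can be computed and tested at the same cost. Lemma 2.5 now proves (i). □

## 6 Examples

The criterion involves a single block, and it can often be checked by hand.

**Example 6.1** (A moving ball). Let $g(x,y)=(-1;\,y-Ax)$ with one second-order cone, where $\|A\|<\frac13$, and let $D=2\mathbb B$. Then $C(x)=Ax+\mathbb B$ and $X$ is an ellipsoid. Assumptions (A1)–(A3) hold.

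At $x\in\partial X$, with $v=(I-A)x$, we have $\mathcal N_C(x)=\Re_+v$ and $\mathcal N_X(x)=\Re_+(I-A)^\top v$. So the coupling is inward exactly when $A$ is a multiple of the identity. For every other $A$, however small, (1.1) is PPAD-hard for affine strongly monotone operators. Conditions that tie $\|A\|$ to the condition number of $F$, as in [14], therefore cannot simply be dropped.

**Example 6.2** (Symmetric constraints). The Jordan product coupling $g(x,y)=x\circ y-b$, with $b\in\operatorname{int}\mathcal K$, is a shifted form of [20, Example 5.3]. It is symmetric and its diagonal is $\mathcal K$-convex, so Theorem 4.1 applies.

Now take the two-dimensional second-order cone, $D=[-\frac32,\frac32]^2$, and

$$g(x,y)=\big(-1;\ x_1y_1+\tfrac12(x_2+y_2)\big).$$

This coupling is symmetric and satisfies (A1)–(A3), and both components of $h$ are convex. However, $X=\{x\in D\mid|x_1^2+x_2|\le1\}$ contains $(\pm\frac12,-\frac54)$ and does not contain $(0,-\frac54)$. By Theorem 5.1(ii), the problem is PPAD-hard for affine operators. So componentwise convexity of the diagonal does not give tractability. The convexity used in [20, (3.6)] must be understood in the order of the cone.

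**Example 6.3** (A shared constraint). Let $D=[-1,1]^2$, $\mathcal K=\Re_+^2$ and $|t|<\frac12$. Put

$$k(x_1,x_2)=x_1+x_2+tx_1x_2-\tfrac32,\qquad g(x,y)=\big(k(y_1,x_2),\,k(x_1,y_2)\big).$$

Then (1.1) describes the equilibria of a game with $2N$ scalar players, grouped in pairs that share the constraint $k\le0$. Both partial derivatives of $k$ are positive on $D$, and (A1)–(A3) hold.

On the curve $k=0$ the cone $\mathcal N_C$ is the whole quadrant $\Re^2_+$, and the coupling is inward. The curve is the graph of $x_2=(\frac32-x_1)/(1+tx_1)$, whose second derivative has the sign of $t$. For $t\le0$, the set $X$ is convex and we are in Rosen's tractable setting [17]. For every $t>0$, Case 3 shows that finding any approximate equilibrium is PPAD-hard, even for strongly monotone games.

## 7 Conclusions

For a fixed coupling satisfying (A1)–(A3), the monotone SOCCCVI problem has polynomial oracle complexity if and only if the coupling is inward and $X$ is convex. In that case the augmented Lagrange method (4.1) converges, whether or not $g$ is symmetric. In all other cases the problem is PPAD-hard, and the oracle lower bound holds without any complexity assumption.

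The lower bounds are worst-case statements over $F$. Their constants come from compactness arguments and are not explicit, so they do not identify the condition number at which a given coupling becomes hard. We also do not know whether affine operators suffice in Case 3.
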